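\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Disk}{\mathbb{D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Sc}{\Sigma_{\mathrm{cont}}}
\newcommand{\Ss}{\Sigma_{\mathrm{stab}}}
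\newcommand{\Spk}{\Sigma_{\mathrm{pk}}}
\newcommand{\XU}{\begin{bmatrix}X_-\\U_-\end{bmatrix}}
\setlist[enumerate]{label=(\alph*)}

\title{Universal inputs and shortest experiments for stabilization\\ using prior knowledge on stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to excite an unknown linear time-invariant system, with $n$ states and $m$ inputs, so that noise-free input-state data determine a stabilizing state feedback. An input is universal if it achieves this for every stabilizable (or every controllable) system and every initial state. A recent theorem asserts that the universal inputs are those that are persistently exciting of order $n+1$. We show that this condition is not necessary, and we prove the exact one: every nonzero real polynomial vector in the left kernel of the input Hankel matrix of depth $n+1$ must have degree $n$ and no zero on or outside the unit circle. The shortest universal inputs have $n(m+1)$ samples, which is $m$ fewer than persistency of excitation of order $n+1$ requires. With stabilizability as prior knowledge, we also determine the length of the shortest experiment for every system and initial state. Independent random inputs with a density almost surely exceed this length by at most one sample. No design can guarantee less, and the optimal worst-case excess of deterministic online designs is $m$.
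\end{abstract}

\noindent\textbf{Keywords:} Experiment design, data-driven stabilization, universal inputs, prior knowledge.

\section{Introduction}

A stabilizing feedback for a linear system can sometimes be computed from data that do not determine the system itself \citep{vanwaarde2020}. Most experiment design methods nevertheless aim at identifying the system, or the part of it that can be explored. This raises the following question: How much excitation, and how many samples, does an experiment need if stabilization is its only purpose?

For identification, the answer is known. Consider a controllable system with $n$ states and $m$ inputs. By the fundamental lemma of \citet{willems2005}, an input that is persistently exciting of order $n+1$ yields input-state data that determine the system. \citet{shakouri2025new} proved that no other input does so for \emph{all} controllable systems and initial states. Such \emph{universal} inputs therefore have at least $nm+n+m$ samples, while the online design of \citet{vanwaarde2021} uses $n+m$. Universal inputs for identification under more general prior knowledge are treated in \citep{shakouri2026}.

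For stabilization, \citet{gramlich2023} showed that persistently exciting inputs and online exploration both succeed once the system is known to be stabilizable. The work closest to ours is \citep{source}. Its Theorem~14 states that, with controllability or stabilizability as prior knowledge, an input is universal for stabilization if and only if it is persistently exciting of order $n+1$. Its Theorem~17 finds the shortest experiment for those initial states that confine the trajectory to a proper subspace. The other initial states, and with them all controllable systems, are left open. More recently, \citet{peregudin2026} considered controllable systems that start from the \emph{known zero state}. They proved that, with exact state measurements, the shortest predetermined input that works for all such systems has $nm+1$ samples. Earlier, \citet{werner2022} had shown that $n$ suitably chosen state samples allow one to stabilize a system of McMillan degree $n$.

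In this work, we allow arbitrary initial states and assume noise-free data. We first show that the necessity part of \citep[Thm.~14]{source} is false, and we replace it by an exact characterization (Theorem~\ref{th:main}). A universal input may satisfy linear recurrences of order $n$, provided that all of them are \emph{stable}. For all $n$ and $m$, this class is strictly larger than that of the persistently exciting inputs of order $n+1$. Its shortest members have $n(m+1)$ samples, and almost every longer input belongs to it (Theorem~\ref{th:length}). We then settle the question on shortest experiments raised in \citep[Sec.~5]{source}. We compute the optimal length for every stabilizable system and every initial state (Theorem~\ref{th:oracle}), and we determine how closely it can be approached when the system is unknown (Theorems~\ref{th:random} and~\ref{th:lower}). In particular, $n+1$ random samples almost surely suffice for any given controllable system, whereas every deterministic online design needs $n+m$ samples for some controllable system.

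\section{Preliminaries}

\subsection{Notation and basic terminology}

We use the notation of \citep{source}. For integers $i$ and $j$, the set $[i,j]$ consists of the integers $k$ with $i\le k\le j$, and it is empty if $j<i$. For a signal $v$, the vector $v_{[i,j]}$ stacks $v(i),\dots,v(j)$, and the matrix $V_{[i,j]}$ has these samples as its columns. The signal $v_{[0,T-1]}$ is \emph{persistently exciting of order $k$} if $T\geq k$ and $\begin{bmatrix}v_{[0,k-1]}&\cdots&v_{[T-k,T-1]}\end{bmatrix}$ has full row rank. For a polynomial matrix $P(s)=\sum_kP_ks^k$, we write $P(\sigma)v(t)\coloneqq\sum_kP_kv(t+k)$. The \emph{closed} unit disk in $\C$ is denoted by $\Disk$, the $i$th unit vector by $e_i$, and we set $0^0=1$.

A pair $(A,B)\in\cM\coloneqq\R^{n\times n}\times\R^{n\times m}$, where $n,m\ge1$, represents the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t).
\end{equation}
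Its reachable subspace $\cR(A,B)$ is the image of the Kalman matrix $\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}$. The controllable pairs form the set $\Sc$, and the stabilizable pairs form the set $\Ss$. Given a system and an initial state, we put
\[
\cV\coloneqq\cR\big(A,\begin{bmatrix}B&x(0)\end{bmatrix}\big),\qquad r\coloneqq\dim\cV.
\]
This is the smallest $A$-invariant subspace containing $\im B$ and $x(0)$. Every trajectory from $x(0)$ stays in $\cV$. For controllable systems, $r=n$.

\subsection{Data informativity and universal inputs}

A dataset of length $T\ge1$ \emph{generated by} $(A,B)$ is a pair $\cD=(u_{[0,T-1]},x_{[0,T]})$ that satisfies \eqref{eq:sys} for $t\in[0,T-1]$. Let $\Sigma_\cD$ be the set of all systems that generate $\cD$, and write $U_-\coloneqq U_{[0,T-1]}$, $X_-\coloneqq X_{[0,T-1]}$, and $X_+\coloneqq X_{[1,T]}$. Prior knowledge is described by a set $\Spk\subseteq\cM$ that contains the true system.

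\begin{definition}[\citealp{source}]
The data $\cD$ are \emph{$\Spk$--informative for stabilization} if a single $K\in\R^{m\times n}$ makes $A+BK$ Schur for all $(A,B)\in\Sigma_\cD\cap\Spk$. An input $u_{[0,T-1]}$ is \emph{$\Spk$--universal for stabilization} if it produces such data from every system in $\Spk$ and every initial state.
\end{definition}

From here on, we omit the words ``for stabilization''. Adding samples preserves informativity. Shrinking $\Spk$ preserves both informativity and universality. We will use the following two known results.

\begin{proposition}[\citealp{vanwaarde2020} for (a); \citealp{shakouri2025pk} for (b)--(d)]\label{prop:inf}
Let $\cD$ be generated by $(A,B)$.
\begin{enumerate}
\item $\cD$ is $\cM$--informative if and only if $X_-$ has a right inverse $G$ such that $X_+G$ is Schur.
\item If $(A,B)\in\Sc$, then $\cD$ is $\Sc$--informative if and only if it is $\cM$--informative.
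\item If $(A,B)\in\Ss$ and $\rank X_-=n$, then $\cD$ is $\Ss$--informative if and only if it is $\cM$--informative.
\item If $(A,B)\in\Ss$ and $\rank X_-<n$, then $\cD$ is $\Ss$--informative if and only if
\begin{equation}\label{eq:sub}
\im X_+\subseteq\im X_-\quad\text{and}\quad\im\XU=\im X_-\times\R^m.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proposition}[{\citealp[Thm.~1]{yu2021}; \citealp[Lem.~13]{source}}]\label{prop:yu}
Let $\cD$ be generated by $(A,B)\in\cM$. Then \eqref{eq:sub} is equivalent to
\begin{equation}\label{eq:full}
\im\XU=\cV\times\R^m,\qquad\text{that is,}\qquad\rank\XU=r+m.
\end{equation}
Moreover, \eqref{eq:full} holds if $u_{[0,T-1]}$ is persistently exciting of order $r+1$.
\end{proposition}

The last assertion is stated in \citep{source} with order $n+1$. The form above follows by applying it to the restriction of the system to $\cV$, the case $r=0$ being trivial.

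We combine these facts into a rank test. Part (b) is a variant of the data-driven Hautus test of \citet{vanwaarde2020}.

\begin{lemma}\label{lem:test}
Let $\cD$ be generated by $(A,B)\in\Ss$.
\begin{enumerate}
\item If $r<n$, then $\cD$ is $\Ss$--informative if and only if \eqref{eq:full} holds.
\item If $r=n$, then $\Ss$--informativity and $\cM$--informativity are both equivalent to
\begin{equation}\label{eq:pencil}
\rank(X_--zX_+)=n\quad\text{for all }z\in\Disk.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\rank X_-\le r$ and Propositions~\ref{prop:inf}(d) and~\ref{prop:yu}. For (b), suppose first that $\rank X_-<n$. Then \eqref{eq:full} fails, so the data are neither $\Ss$-- nor $\cM$--informative. Also \eqref{eq:pencil} fails, at $z=0$. Suppose next that $\rank X_-=n$. By Proposition~\ref{prop:inf}(c), the two notions of informativity agree. Fix a right inverse $G_0$ of $X_-$, and let the columns of $N$ be a (possibly empty) basis of $\ker X_-$. The right inverses of $X_-$ are the matrices $G_0+NF$. Hence, $\cM$--informativity means that $(X_+G_0,X_+N)$ is stabilizable. The matrix $\begin{bmatrix}G_0&N\end{bmatrix}$ is nonsingular, and
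\[
(X_--zX_+)\begin{bmatrix}G_0&N\end{bmatrix}=\begin{bmatrix}I-zX_+G_0&-zX_+N\end{bmatrix}.
\]
By the Hautus test, stabilizability of this pair is therefore equivalent to \eqref{eq:pencil}.
\end{proof}

\subsection{Problem statement}

The following example shows that universal inputs need not be persistently exciting of order $n+1$, contrary to \citep[Thm.~14]{source}.

\begin{example}\label{ex:counter}
Let $n=m=1$, $T=2$, $u(0)=1$, and $u(1)=0$. This input is not persistently exciting of order $2$. Apply it to any stabilizable system. If $x(1)\ne0$, the data determine $A=x(2)/x(1)$ and $B=x(1)-Ax(0)$. If $x(1)=0$ and $x(0)\neq0$, then $K=1/x(0)$ gives $A+BK=0$ for all $(A,B)\in\Sigma_\cD$. If $x(0)=x(1)=0$, then every system in $\Sigma_\cD\cap\Ss$ has $B=0$ and thus $|A|<1$. The input is therefore $\Ss$--universal, and hence $\Sc$--universal.
\end{example}

The discrepancy originates in \citep[Lem.~6]{source}, which quotes the converse of the fundamental lemma with the conclusion $\rank X_-<n$. For the input of Example~\ref{ex:counter}, however, $X_-=0$ forces $B=0$. What \citet{shakouri2025new} obtain is a rank defect of the joint input-state matrix. Such a defect rules out identification, so the characterization in \citep[Thm.~7]{source} remains valid, but it does not rule out stabilization. We are thus led to two problems.

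\begin{problem}\label{prob:1}
Characterize the $\Sc$-- and $\Ss$--universal inputs, and find their minimal length.
\end{problem}

\begin{problem}\label{prob:2}
For each stabilizable system and each initial state, find the length of the shortest $\Ss$--informative dataset. Determine how closely it can be approached without knowing the system.
\end{problem}

\section{Universal Experiment Design for Stabilization}\label{sec:univ}

This section gives the characterization asked for in Problem~\ref{prob:1}. It is expressed through the linear recurrences that the input satisfies.

\begin{definition}[Stably exciting inputs]
An \emph{annihilator} of $u_{[0,T-1]}$ is a real polynomial row vector $\eta\in\R^{1\times m}[s]$ of degree at most $n$ such that
\[
\eta(\sigma)u(t)=0\quad\text{for all }t\in[0,T-n-1].
\]
It is \emph{stable} if $\deg\eta=n$ and $\eta(\lambda)\neq0$ for all $\lambda\in\C$ with $|\lambda|\ge1$. The input is \emph{stably exciting} if each of its nonzero annihilators is stable.
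\end{definition}

The coefficient vectors of the annihilators form the left kernel of the input Hankel matrix of depth $n+1$. Persistency of excitation of order $n+1$ is thus the special case in which there is no nonzero annihilator.

To treat all unstable annihilators at once, we associate with $z\in\Disk$ the real polynomial $d_z$ and the integer $\ell_z$ given by
\[
\big(d_z(s),\ell_z\big)\coloneqq
\begin{cases}
(1-zs,\ 1)&\text{if }z\in\R,\\
\big((1-zs)(1-\bar zs),\ 2\big)&\text{if }z\notin\R.
\end{cases}
\]

\begin{lemma}\label{lem:factor}
An input fails to be stably exciting if and only if it has an annihilator
\begin{equation}\label{eq:factor}
\eta=d_zq,\qquad z\in\Disk,\quad q\in\R^{1\times m}[s]\setminus\{0\},\quad\deg q\le n-\ell_z.
\end{equation}
A stably exciting input is persistently exciting of order $n$ and has length $T\ge n(m+1)$.
\end{lemma}

\begin{proof}
Let $\eta\neq0$ have degree at most $n$. Then $\deg\eta<n$ if and only if \eqref{eq:factor} holds with $z=0$. For $|\lambda|\ge1$, we have $\eta(\lambda)=0$ if and only if $d_{1/\lambda}$ divides each entry of $\eta$, because these entries are real. This proves the first claim. In particular, a stably exciting input has no nonzero annihilator of degree less than $n$. Hence $T>n$, and the matrix
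\[
H_-\coloneqq\begin{bmatrix}u_{[0,n-1]}&\cdots&u_{[T-n-1,T-2]}\end{bmatrix}\in\R^{nm\times(T-n)}
\]
has full row rank. The second claim follows.
\end{proof}

The next lemma takes over the role of the fundamental lemma. A rank drop in \eqref{eq:pencil} at a nonreal $z$ requires some care, since $d_z$ then has degree two. We compensate for the extra degree by working with two real outputs, which satisfy a difference equation of order $n-1$.

\begin{lemma}\label{lem:suff}
Let $\cD$ be generated by $(A,B)\in\Ss$ with $r=n$. If $u_{[0,T-1]}$ is stably exciting, then \eqref{eq:pencil} holds.
\end{lemma}

\begin{proof}
Suppose, to the contrary, that $\xi^\top(X_--zX_+)=0$ for some $z\in\Disk$ and $\xi\in\C^n\setminus\{0\}$. If $z$ is real, we may take $\xi$ real. If $z$ is nonreal and $\xi$ is a complex multiple of a real vector $\zeta$, then $\zeta^\top X_-=z\zeta^\top X_+$ forces $\zeta^\top X_-=0$, and we replace $(z,\xi)$ by $(0,\zeta)$. We may therefore assume that the real matrix
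\[
\Xi\coloneqq\xi^\top\quad(z\in\R),\qquad\qquad\Xi\coloneqq\begin{bmatrix}\re\xi&\imag\xi\end{bmatrix}^\top\quad(z\notin\R)
\]
has full row rank $\ell\coloneqq\ell_z$. The signal $y(t)\coloneqq\xi^\top x(t)$ satisfies $y(t)=zy(t+1)$ for $t\in[0,T-1]$. Since $d_z$ is real and divisible by $1-zs$, we obtain
\begin{equation}\label{eq:dX}
d_z(\sigma)\Xi x(t)=0\quad\text{for }t\in[0,T-\ell].
\end{equation}

We first show that $\xi^\top$ vanishes on $\cR(A,B)$. Put $\nu\coloneqq n-\ell+1$, and let $\cW_k$ be the span of the rows of $\Xi,\Xi A,\dots,\Xi A^{k-1}$. These spaces grow strictly until they become constant, and $\dim\cW_1=\ell$. Hence $\cW_k=\cW_\nu$ for all $k\ge\nu$. In particular, there are $P_0,\dots,P_\nu\in\R^{\ell\times\ell}$ with $P_\nu=I$ and $\sum_{k=0}^\nu P_k\Xi A^k=0$. Define
\[
P(s)\coloneqq\sum_{k=0}^\nu P_ks^k,\qquad Q(s)\coloneqq\sum_{j=0}^{\nu-1}Q_js^j,\qquad Q_j\coloneqq\sum_{k=j+1}^{\nu}P_k\Xi A^{k-1-j}B.
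\]
Substituting $x(t+k)=A^kx(t)+\sum_{j=0}^{k-1}A^{k-1-j}Bu(t+j)$ gives
\[
P(\sigma)\Xi x(t)=Q(\sigma)u(t)\quad\text{for }t\in[0,T-\nu].
\]
We apply $d_z(\sigma)$ to both sides and use \eqref{eq:dX}. This yields $d_z(\sigma)Q(\sigma)u(t)=0$ on $[0,T-\nu-\ell]=[0,T-n-1]$. As $\deg Q\le n-\ell$, a nonzero row of $Q$ would give an annihilator of the form \eqref{eq:factor}. Thus $Q=0$. The equations $Q_{\nu-1}=0,\dots,Q_0=0$ successively give $\Xi A^iB=0$ for $i\in[0,\nu-1]$. Because $\cW_k=\cW_\nu$ for $k\ge\nu$, this extends to all $i\ge0$. Therefore, $\xi^\top$ vanishes on $\cR(A,B)$, and $y(t)=\xi^\top A^tx(0)$ for $t\in[0,T]$.

We now use stabilizability. Let $p(s)=\prod_{j=1}^k(s-\mu_j)$ be the characteristic polynomial of the map induced by $A$ on $\R^n/\cR(A,B)$, with $p=1$ if $k=0$. Then $|\mu_j|<1$ for all $j$, and $\im p(A)\subseteq\cR(A,B)$. We have $T\ge n\ge k$ by Lemma~\ref{lem:factor}, and $y(t)=z^{T-t}y(T)$. Consequently,
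\[
0=\xi^\top p(A)A^{T-k}x(0)=p(\sigma)y(T-k)=y(T)\prod_{j=1}^k(1-z\mu_j).
\]
The product is nonzero, so $y(T)=0$, and $y$ vanishes on $[0,T]$. Hence $\xi^\top$ also annihilates $x(0),\dots,A^{n-1}x(0)$, and thus all of $\cV=\R^n$. This contradicts $\xi\neq0$.
\end{proof}

For the converse, we build an unfavorable system from an annihilator, an idea taken from \citep{shakouri2025new}. Here the system must be chosen so that the unstable factor $d_z$ appears in the state trajectory.

\begin{lemma}\label{lem:nec}
If $u_{[0,T-1]}$ is not stably exciting, then there are $(A,B)\in\Sc$ and an initial state for which the resulting data violate \eqref{eq:pencil}.
\end{lemma}

\begin{proof}
If $T\le n$, any controllable system with $x(0)=0$ gives $\rank X_-<n$. So let $T\ge n+1$. Take an annihilator $d_zq$ as in \eqref{eq:factor}, and put $\ell\coloneqq\ell_z$ and $\nu\coloneqq n-\ell+1$. The real signal $w(t)\coloneqq q(\sigma)u(t)$ is defined on $[0,T-\nu]$ and satisfies $d_z(\sigma)w(t)=0$ on $[0,T-\nu-\ell]$. Since $d_z(0)=1$, this recurrence determines $w$ from its last $\ell$ values. Matching these values, we find $\gamma\in\C$, real if $z$ is real, such that
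\[
w(t)=\re\big(\gamma z^{T-\nu-t}\big)\quad\text{for }t\in[0,T-\nu].
\]

Choose $a\in\R$ with $q(a)\ne0$ and $az\neq1$. Expand $q(s)=\sum_{i=1}^{\nu}b_i(s-a)^{i-1}$ with $b_i\in\R^{1\times m}$, and set $b_n\coloneqq0$ if $\ell=2$. Consider the system
\begin{align*}
x_1(t+1)&=ax_1(t)+b_1u(t),\\
x_i(t+1)&=ax_i(t)+x_{i-1}(t)+b_iu(t),\qquad i\in[2,n].
\end{align*}
The left eigenvectors of its state matrix are the multiples of $e_1^\top$, and $e_1^\top B=b_1=q(a)\ne0$. The system is therefore controllable. Eliminating $x_1,\dots,x_{\nu-1}$ gives
\begin{equation}\label{eq:rec}
(\sigma-a)^\nu x_\nu(t)=w(t)\quad\text{for }t\in[0,T-\nu].
\end{equation}
Let $c\coloneqq\gamma/(1-az)^\nu$. Since $(\sigma-a)z^{T-t}=(1-az)z^{T-1-t}$, the signal $\re(cz^{T-t})$ also solves \eqref{eq:rec}. For $t\in[0,\nu-1]$, the value $x_\nu(t)$ equals $x_{\nu-t}(0)$ plus terms that involve only the input and $x_{\nu-t+1}(0),\dots,x_\nu(0)$. We can thus choose $x_\nu(0),\dots,x_1(0)$ in turn so that the two solutions agree on $[0,\nu-1]$. Then
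\[
x_\nu(t)=\re(cz^{T-t})\quad\text{for all }t\in[0,T].
\]

If $z$ is real, then $\nu=n$, and the last row of $X_--zX_+$ is zero. If $z$ is nonreal, then $\nu=n-1$. In that case, put $c'\coloneqq cz/(1-az)$ and $x_n(0)\coloneqq\re(c'z^T)$. From $(\sigma-a)x_n=x_{n-1}$ we get $x_n(t)=\re(c'z^{T-t})$ on $[0,T]$. Both $x_{n-1}$ and $x_n$ are thus linear combinations of $z^{T-t}$ and $\bar z^{T-t}$, and $1-z\sigma$ annihilates the first of these sequences. Hence, the last two rows of $X_--zX_+$ are multiples of $\begin{bmatrix}\bar z^{T-1}&\cdots&\bar z&1\end{bmatrix}$. In both cases, $\rank(X_--zX_+)<n$.
\end{proof}

Lemmas~\ref{lem:suff} and~\ref{lem:nec} give our main result.

\begin{theorem}\label{th:main}
Let $T\geq1$ and $\Sc\subseteq\Spk\subseteq\Ss$. For an input $u_{[0,T-1]}\in\R^{mT}$, the following are equivalent:
\begin{enumerate}
\item It is $\Ss$--universal for stabilization.
\item It is $\Spk$--universal for stabilization.
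\item It is $\Sc$--universal for stabilization.
\item It is stably exciting.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b)$\Rightarrow$(c): Universality is preserved when the prior knowledge set shrinks.

(c)$\Rightarrow$(d): If (d) fails, Lemma~\ref{lem:nec} provides data from a controllable system that violate \eqref{eq:pencil}. By Lemma~\ref{lem:test}(b) and Proposition~\ref{prop:inf}(b), these data are not $\Sc$--informative.

(d)$\Rightarrow$(a): Take any $(A,B)\in\Ss$ and any initial state. If $r=n$, the data are $\Ss$--informative by Lemmas~\ref{lem:suff} and~\ref{lem:test}(b). If $r<n$, then Lemma~\ref{lem:factor} shows that the input is persistently exciting of order $n$, and hence of order $r+1$. The data are then $\Ss$--informative by Proposition~\ref{prop:yu} and Lemma~\ref{lem:test}(a).
\end{proof}

In view of this theorem, we simply speak of \emph{universal} inputs. Although condition (d) concerns all annihilators and all $|\lambda|\geq1$, it reduces to finitely many rank tests.

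\begin{corollary}
Suppose that $u_{[0,T-1]}$ is not persistently exciting of order $n+1$. Let the rows of $E(s)=\sum_{j=0}^nE_js^j\in\R^{k\times m}[s]$ be a basis of the real vector space of its annihilators. If $\rank E_n<k$, the input is not universal. Otherwise, let $L$ be a right inverse of $E_n$. Then the input is universal if and only if
\[
\rank\begin{bmatrix}\re E(\lambda)&\imag E(\lambda)\end{bmatrix}=k
\]
for each root $\lambda$ of $\det(E(s)L)$ with $|\lambda|\ge1$. There are at most $nm$ such roots.
\end{corollary}

\begin{proof}
The nonzero annihilators are the vectors $v^\top E(s)$ with $v\in\R^k\setminus\{0\}$. They all have degree $n$ if and only if $\rank E_n=k$. In that case, $\det(E(s)L)$ is monic of degree $nk\le nm$, and $v^\top E(\lambda)=0$ can occur only at its roots. As $v$ is real, this equation means that $v^\top\re E(\lambda)=v^\top\imag E(\lambda)=0$.
\end{proof}

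For $m=1$, an input is thus universal exactly when it is persistently exciting of order $n+1$, or its annihilators are the scalar multiples of one Schur polynomial of degree $n$.

\section{Shortest Universal Inputs}\label{sec:length}

We now complete the solution of Problem~\ref{prob:1}. For $T>n$, let $H_-$ be as in the proof of Lemma~\ref{lem:factor}, and let $H_+\coloneqq\begin{bmatrix}u_{[1,n]}&\cdots&u_{[T-n,T-1]}\end{bmatrix}$.

\begin{lemma}\label{lem:H}
If $\rank(H_--zH_+)=nm$ for all $z\in\Disk$, then the input is universal. If the input is universal, then this rank condition holds for all real $z\in\Disk$.
\end{lemma}

\begin{proof}
A complex polynomial row vector $g$ of degree less than $n$ satisfies $(1-z\sigma)g(\sigma)u(t)=0$ on $[0,T-n-1]$ if and only if its coefficient vector lies in the left kernel of $H_--zH_+$. For real $z$, an annihilator \eqref{eq:factor} therefore exists if and only if this real matrix has rank less than $nm$. For nonreal $z$, an annihilator \eqref{eq:factor} yields the nonzero solution $g=(1-\bar zs)q$. Both claims now follow from Lemma~\ref{lem:factor} and Theorem~\ref{th:main}.
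\end{proof}

The rank condition at nonreal points is not necessary. For instance, let $n=1$ and $m=2$, and apply the inputs $e_1,e_2,-e_1$. The annihilators are $v^\top(sI-J)$ with $v\in\R^2$, where $J$ is the rotation by $\pi/2$. Since $J$ has no real left eigenvector, the input is universal, although $\det(H_--zH_+)=1+z^2$ has its roots in $\Disk$.

\begin{theorem}\label{th:length}
Let $T\ge1$.
\begin{enumerate}
\item A universal input of length $T$ exists if and only if $T\ge n(m+1)$. One of length $n(m+1)$ is given by $u(in-1)=e_i$ for $i\in[1,m]$, and $u(t)=0$ at all other times.
\item Lebesgue almost every input in $\R^{mT}$ is universal if and only if $T\ge n(m+1)+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The bound is necessary by Lemma~\ref{lem:factor} and Theorem~\ref{th:main}. Let $T=n(m+1)$. Consider the stated input with its last sample replaced by $u(T-1)=ce_1$, where $c\in\R$. Each window $u_{[j,j+n-1]}$ with $j\in[0,nm-1]$ contains exactly one of the $m$ unit pulses, and each pulse occurs once in each of the $n$ positions. So $H_-$ is a permutation matrix. The last column of $H_+$ is $c$ times the first column of $H_-$. Hence $H_+=H_-C$, where $C$ is a companion matrix of $s^{nm}-c$, and
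\begin{equation}\label{eq:det}
\det(H_--zH_+)=(1-cz^{nm})\det H_-.
\end{equation}
For $c=0$, the input is universal by Lemma~\ref{lem:H}. Any extension of it is universal as well.

(b) For $T<n(m+1)$, no input is universal. For $T=n(m+1)$, take $c=2$. The determinant \eqref{eq:det} then has opposite signs at $z=0$ and $z=1$, and the same is true for all nearby inputs. For each of these, it vanishes at a real $z\in\Disk$. By Lemma~\ref{lem:H}, we have found a nonempty open set of inputs that are not universal.

Now let $T>n(m+1)$. An input that is not universal has an annihilator $\eta=d_zq$ as in \eqref{eq:factor}. Let $q_js^j$ be the lowest nonzero term of $q$, and scale $q$ so that some entry of $q_j$, say the $i$th, equals one. Then $(z,q)$ is described by at most $1+(nm-1)=nm$ real parameters if $z$ is real, and by at most $2+((n-1)m-1)\le nm$ otherwise. Since $d_z(0)=1$, the lowest term of $\eta$ is also $q_js^j$. We can therefore solve the equations $\eta(\sigma)u(t)=0$ for $u_i(t+j)$, in the order $t=T-n-1,\dots,0$. This expresses $T-n$ entries of the input as polynomials in the parameters and the other $mT-(T-n)$ entries. Hence, the inputs that are not universal lie in finitely many polynomial images of Euclidean spaces of dimension at most $mT-(T-n)+nm<mT$. Such images have measure zero.
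\end{proof}

Pulse inputs were used by \citet{alsalti2023} to obtain persistency of excitation. The input in Theorem~\ref{th:length}(a) is the sequence of \citet{peregudin2026} for the zero initial state, preceded by $n-1$ zeros. A comparison with their minimal length $nm+1$ shows that covering all initial states costs exactly $n-1$ additional samples.

\section{Online Experiment Design}\label{sec:online}

We turn to Problem~\ref{prob:2}. For $(A,B)\in\Ss$ and $x_0\in\R^n$, let $T_*(x_0)$ be the smallest length of a $\Ss$--informative dataset generated by $(A,B)$ from $x(0)=x_0$. The online algorithm of \citet[Lem.~16]{source}, which uses no randomization, always returns $\Ss$--informative data of length $r+m$. By \citep[Thm.~17]{source}, this is optimal if $r<n$.

For the case $r=n$, we need a version of the lemma of \citet{heymann1968}. The argument is that of \citet{hautus1977}.

\begin{lemma}\label{lem:cyclic}
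Let $x_0\ne0$ and $\cR(A,\begin{bmatrix}B&x_0\end{bmatrix})=\R^n$. Then $(A+BK,x_0)$ is controllable for all $K$ outside the zero set of a nonzero polynomial.
\end{lemma}

\begin{proof}
Suppose that a trajectory $x(0)=x_0,\dots,x(k-1)$ spans a subspace $\cW$ of dimension $k<n$. If $Ax(k-1)+Bv\in\cW$ for all $v\in\R^m$, then $\cW$ contains $\im B$ and $x_0$ and is $A$-invariant, contrary to the hypothesis. So some input gives $x(k)\notin\cW$. By induction, there is a trajectory for which $x(0),\dots,x(n-1)$ are linearly independent. If $Kx(t)=u(t)$ for $t\in[0,n-2]$, then the Kalman matrix of $(A+BK,x_0)$ is $X_{[0,n-1]}$. The determinant of this Kalman matrix is thus a nonzero polynomial in $K$.
\end{proof}

The next theorem gives $T_*(x_0)$ in all cases. Its second case shows that the sample count of \citet{werner2022} is attained along a single trajectory from a prescribed initial state.

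\begin{theorem}\label{th:oracle}
For every $(A,B)\in\Ss$ and $x_0\in\R^n$,
\[
T_*(x_0)=\begin{cases}r+m&\text{if }r<n,\\ n&\text{if }r=n\text{ and }x_0\ne0,\\ n+1&\text{if }r=n\text{ and }x_0=0.\end{cases}
\]
\end{theorem}

\begin{proof}
The first case is \citep[Thm.~17]{source}. Let $r=n$. By Lemma~\ref{lem:test}(b), informativity requires $\rank X_-=n$. This gives $T\ge n$, and $T\ge n+1$ if $x_0=0$.

Suppose that $x_0\neq0$. The stabilizing gains form a nonempty open set. By Lemma~\ref{lem:cyclic}, this set contains a $K$ for which $(A+BK,x_0)$ is controllable. Applying $u(t)=Kx(t)$ for $n$ steps gives a nonsingular $X_-$ with $X_+X_-^{-1}=A+BK$, so the data are informative. If $x_0=0$, then $(A,B)$ is controllable. We choose $u(0)$ with $x(1)=Bu(0)\ne0$ and perform the previous experiment from $x(1)$.
\end{proof}

These experiments use a stabilizing gain, which is not available to the experimenter. We therefore consider \emph{designs} that do not depend on $(A,B)$. A design selects $u(t)$ as a measurable function of $x_{[0,t]}$, the past inputs, and a random seed whose distribution does not depend on the system. It is \emph{deterministic} if it does not use the seed. Let $\tau$ be the first time $T\geq1$ at which the collected data are $\Ss$--informative, with $\tau=\infty$ if there is none. The experimenter can recognize this time from the data by means of Proposition~\ref{prop:inf}. Clearly, $\tau\ge T_*(x_0)$.

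\begin{theorem}\label{th:random}
Let $u(0),u(1),\dots$ be independent random vectors, each with a density on $\R^m$. For every $(A,B)\in\Ss$ and $x_0\in\R^n$, with probability one, $\tau=r+m$ if $r<n$, and $\tau\le n+1$ if $r=n$. In particular, $\tau\le T_*(x_0)+1$ almost surely.
\end{theorem}

\begin{proof}
The states are polynomials in the input samples, and a nonzero polynomial in these samples is almost surely nonzero.

Let $r<n$ and $T=r+m$. By Theorem~\ref{th:oracle} and Lemma~\ref{lem:test}(a), some input satisfies \eqref{eq:full}. Hence, some minor of order $r+m$ of the matrix in \eqref{eq:full} is a nonzero polynomial, and \eqref{eq:full} holds almost surely.

Let $r=n$ and $T=n+1$. Put $t_0\coloneqq0$ if $x_0=0$, and $t_0\coloneqq n$ otherwise. Let $\Delta$ be the determinant of the $n$ states $x(t)$ with $t\in[0,n]\setminus\{t_0\}$. The experiments in the proof of Theorem~\ref{th:oracle} show that $\Delta$ is a nonzero polynomial. Where $\Delta\neq0$, the equations
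\begin{equation}\label{eq:Kv}
u(t)=Kx(t)\quad\text{for }t\in[0,n]\setminus\{t_0\},\qquad u(t_0)=Kx(t_0)+v
\end{equation}
define $K\in\R^{m\times n}$ and $v\in\R^m$ as rational functions of the input. Every $(A',B')\in\Sigma_\cD$ then satisfies $A'+B'K=A+BK$ and $B'v=Bv$. If a row vector $f$ makes $A+BK+Bvf$ Schur, the gain $K+vf$ therefore stabilizes all systems in $\Sigma_\cD$. It remains to show that $(A+BK,Bv)$ is almost surely stabilizable.

If $x_0=0$, the Kalman matrix of this pair is $X_{[1,n]}$, which is nonsingular when $\Delta\ne0$. Now let $x_0\ne0$. We always have $\cR(A+BK,Bv)\subseteq\cR(A,B)$. If
\begin{equation}\label{eq:reach}
\cR(A+BK,Bv)=\cR(A,B),
\end{equation}
then the pair is stabilizable, because $A+BK$ and $A$ induce the same map on $\R^n/\cR(A,B)$. For $B=0$, \eqref{eq:reach} is trivial. Otherwise, fix $v_0$ with $Bv_0\ne0$. We apply Lemma~\ref{lem:cyclic} twice: to $(A,B)$ with initial state $x_0$, and to the restriction of $(A,B)$ to $\cR(A,B)$ with initial state $Bv_0$. This gives a gain $K_0$ such that $(A+BK_0,x_0)$ is controllable and $(K_0,v_0)$ satisfies \eqref{eq:reach}. The input generated by \eqref{eq:Kv} with $(K,v)=(K_0,v_0)$ thus satisfies both $\Delta\ne0$ and \eqref{eq:reach}. Consequently, some minor of order $\dim\cR(A,B)$ of the Kalman matrix of $(A+BK,Bv)$ is a nonzero rational function of the input. So \eqref{eq:reach} holds almost surely.
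\end{proof}

The exceptional null set depends on the system and the initial state, so there is no conflict with Theorem~\ref{th:length}. Our last result shows that the extra sample cannot be avoided, and that randomization is essential when $m\ge2$.

\begin{theorem}\label{th:lower}
The following statements hold:
\begin{enumerate}
\item For every design, every $x_0\ne0$, and every $\varepsilon>0$, there is a system in $\Sc$ for which $\tau=T_*(x_0)$ has probability less than $\varepsilon$.
\item For every deterministic design and every $x_0\in\R^n$, there is a system in $\Sc$ for which $\tau\ge n+m$.
\end{enumerate}
\end{theorem}

\begin{proof}
All systems below are controllable, so $\Ss$-- and $\cM$--informativity agree by Lemma~\ref{lem:test}(b). For $x_0\ne0$, fix $F\in\R^{n\times n}$ such that $(F,x_0)$ is controllable and $F$ is not Schur. For example, let $F$ cyclically permute a basis that contains $x_0$.

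(a) Take $A=F+\theta I$ and $B=x_0\beta^\top$, where $\theta\in\R$ and $\beta\in\R^m\setminus\{0\}$. This system is controllable, and $T_*(x_0)=n$. If the data of length $n$ are informative, then $X_-$ is nonsingular and $A+BK$ is Schur for $K=U_-X_-^{-1}$. Since $Kx_0=u(0)$, it follows that
\[
\big|\tr F+n\theta+\beta^\top u(0)\big|=|\tr(A+BK)|<n.
\]
The distribution of $u(0)$ does not depend on $\theta$. Hence, the probability of this event tends to zero as $\theta\to\infty$.

(b) Put $T\coloneqq n+m-1$. It suffices to find a controllable system whose data of length $T$ are not informative.

First, let $x_0=0$. Let $u(0),\dots,u(m-2)$ be the inputs that the design selects when all observed states are zero, and choose $\beta\ne0$ orthogonal to these $m-1$ vectors. Take a controllable single-input pair $(A,b)$ and set $B\coloneqq b\beta^\top$. On this controllable system, the design produces $x(0)=\dots=x(m-1)=0$. Thus $\rank X_-\le T-m<n$, and the data are not informative.

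Next, let $x_0\ne0$. Let $u(0),\dots,u(T-1)$ be the inputs that the design selects when it observes the states $x(t)\coloneqq F^tx_0$. Define $K$ by $Kx(t)=u(t)$ for $t\in[0,n-1]$. Choose $\beta\neq0$ orthogonal to the $m-1$ vectors $u(t)-Kx(t)$ with $t\in[n,T-1]$, and set
\[
B\coloneqq x_0\beta^\top,\qquad A\coloneqq F-BK.
\]
This system is controllable because $(F,x_0)$ is. It satisfies $Ax(t)+Bu(t)=Fx(t)$ for all $t\in[0,T-1]$, so the design produces exactly these data on it. Every right inverse $G$ of $X_-$ gives $X_+G=F$, which is not Schur. By Proposition~\ref{prop:inf}(a), the data are not informative.
\end{proof}

\begin{corollary}
Let $k$ be the smallest integer for which some design guarantees $\tau\le T_*(x_0)+k$ almost surely, for every $(A,B)\in\Ss$ and every $x_0$. Then $k=1$. If only deterministic designs are allowed, then $k=m$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{th:random} and~\ref{th:lower}(a). For the second, Theorem~\ref{th:lower}(b) with $x_0\ne0$ gives $k\ge m$. The algorithm of \citet{source} attains $\tau\le r+m$, and $r+m\le T_*(x_0)+m$ by Theorem~\ref{th:oracle}.
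\end{proof}

\section{Conclusions and Discussion}

Sections~\ref{sec:univ} and~\ref{sec:length} characterize the universal inputs for stabilization from noise-free input-state data, for every prior knowledge set between $\Sc$ and $\Ss$. Identification of all controllable systems requires an input without nonzero annihilators, whereas stabilization only excludes the unstable ones. The minimal length drops accordingly from $nm+n+m$ to $nm+n$.

Section~\ref{sec:online} treats a single unknown stabilizable system. If the system is controllable and the initial state is nonzero, the shortest experiment has $n$ samples. Random inputs almost surely need at most $n+1$, however many inputs the system has. Deterministic designs need $n+m$ in the worst case, which is as many as identification takes. The online algorithm of \citet{source} is thus worst-case optimal among deterministic designs, but not among all designs when $m\geq2$.

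We have not addressed noisy data, input-output data, or prior knowledge such as parameter bounds. It would be of interest to know which annihilators remain admissible in those settings.

\begin{thebibliography}{99}

\bibitem[Alsalti et al.(2023)]{alsalti2023}
M.~Alsalti, V.~G. Lopez, and M.~A. M\"uller (2023). On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems. \emph{IEEE Control Systems Letters}, 7, 2629--2634.

\bibitem[Gramlich and Ebenbauer(2023)]{gramlich2023}
D.~Gramlich and C.~Ebenbauer (2023). Fast identification and stabilization of unknown linear systems. \emph{IFAC-PapersOnLine}, 56(2), 6241--6246.

\bibitem[Hautus(1977)]{hautus1977}
M.~L.~J. Hautus (1977). A simple proof of Heymann's lemma. \emph{IEEE Transactions on Automatic Control}, 22(5), 885--886.

\bibitem[Heymann(1968)]{heymann1968}
M.~Heymann (1968). Comments on ``On pole assignment in multi-input controllable linear systems''. \emph{IEEE Transactions on Automatic Control}, 13(6), 748--749.

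\bibitem[Peregudin and Dinh(2026)]{peregudin2026}
A.~Peregudin and N.~T. Dinh (2026). Minimal experiments for robust stabilization: Information, spectral geometry, and duration. arXiv:2610.02187.

\bibitem[Shakouri et al.(2025a)]{shakouri2025pk}
A.~Shakouri, H.~J. van Waarde, T.~M.~J.~T. Baltussen, and W.~P.~M.~H. Heemels (2025a). Data-driven stabilization using prior knowledge on stabilizability and controllability. arXiv:2510.25452.

\bibitem[Shakouri et al.(2025b)]{shakouri2025new}
A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel (2025b). A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs. \emph{IEEE Control Systems Letters}, 9, 583--588.

\bibitem[Shakouri et al.(2025c)]{source}
A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel (2025c). Experiment design using prior knowledge on controllability and stabilizability. arXiv:2512.01876.

\bibitem[Shakouri et al.(2026)]{shakouri2026}
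A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel (2026). Experiment design for set-membership identification: From prior knowledge to universal inputs. arXiv:2607.00844.

\bibitem[van Waarde(2021)]{vanwaarde2021}
H.~J. van Waarde (2021). Beyond persistent excitation: Online experiment design for data-driven modeling and control. \emph{IEEE Control Systems Letters}, 6, 319--324.

\bibitem[van Waarde et al.(2020)]{vanwaarde2020}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel (2020). Data informativity: A new perspective on data-driven analysis and control. \emph{IEEE Transactions on Automatic Control}, 65(11), 4753--4768.

\bibitem[Werner and Peherstorfer(2022)]{werner2022}
S.~W.~R. Werner and B.~Peherstorfer (2022). On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474.

\bibitem[Willems et al.(2005)]{willems2005}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De Moor (2005). A note on persistency of excitation. \emph{Systems \& Control Letters}, 54(4), 325--329.

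\bibitem[Yu et al.(2021)]{yu2021}
Y.~Yu, S.~Talebi, H.~J. van Waarde, U.~Topcu, M.~Mesbahi, and B.~A\c{c}{\i}kme\c{s}e (2021). On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma. In \emph{IEEE Conference on Decision and Control}, 6485--6490.

\end{thebibliography}

\end{document}
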